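\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,bm}
\usepackage{algorithmic,algorithm,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{problem}{\upshape\bfseries Problem}
\newtheorem{assumption}{\upshape\bfseries Assumption}
\newtheorem{proposition}{\upshape\bfseries Proposition}
\newtheorem{lemma}{\upshape\bfseries Lemma}
\newtheorem{theorem}{\upshape\bfseries Theorem}
\newtheorem{corollary}{\upshape\bfseries Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Online Learning of Reference Dynamics from a Minority of
Closed-Loop Responses at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a robot learn its routine dynamics when most of its data come from hidden
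conditions that bias the response? The contaminated Gaussian model of Zhang
et al.\ gives all conditions the same mean and inflates the variance of the
nonreference ones by a factor $\kappa>1$. This paper keeps the inflation and
lets the nonreference means be arbitrary and adversarial. The inputs may be
generated by any feedback law, with no excitation. The reference condition only
needs conditional probability $\alpha>0$ at each transition. A recursive
learner with $D$ features is shown to predict the reference mean over $N$
transitions with cumulative squared error
$\widetilde{\mathcal O}(D^{1-1/\kappa}N^{1/\kappa}+D^{\lfloor1/\alpha\rfloor})$.
Its running time is polynomial for every fixed $\alpha$, and is
$\mathcal O(D^2)$ per transition when $\alpha>1/2$. A lower bound matches the
first term up to logarithmic factors. Hence neither the error floor nor the
breakdown point $1/2$ of robust online regression applies once the nonreference
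responses are noisier than the reference. The boundary is exact: the reference
dynamics are learnable if and only if $\kappa>1$ or $\alpha>1/2$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{atent} conditions such as contacts and external forces make a
robot under a frozen locomotion policy respond in several ways to one command.
Zhang et al.~\cite{zhang} observe that these conditions have different mean
responses, so a pooled fit misses the response needed for precise manipulation.
They instead learn the mean under a \emph{reference} condition, weighting each
sample by its posterior probability in a contaminated Gaussian model.

Their convergence theorem assumes that both components of this model have the
reference mean. The mean shifts that motivate the method are therefore absent
from the analysis. The theorem also requires persistent excitation, and its
proof assumes bounded iterates and a small conditional bias. The underlying
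question remains: \emph{Can the reference dynamics be learned in closed loop
when the other conditions shift the response arbitrarily, and at what rate?}

Existing theory offers little encouragement. With arbitrary outliers, online
regression has an error floor, and it is impossible when half of the responses
are contaminated~\cite{ckmy}. The second limit matters for robots because
disturbances persist. If a push continues at each step with probability above
$1/2$, then it is conditionally the majority for as long as it lasts, however
rare pushes are. With Gaussian outliers of the same variance as the reference,
even a single constant can be estimated only at a logarithmic rate~\cite{kg}.

This paper shows that the other ingredient of the model in~\cite{zhang}, the
variance inflation, removes both limits. It marks the reference as the most
repeatable of the responses, and the factor $\kappa$ determines the learning
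rate. The contributions are as follows.
\begin{enumerate}
\item A recursive learner is constructed whose cumulative error is
$\widetilde{\mathcal O}(N^{1/\kappa})$ for every reference probability
$\alpha>0$ and every $\kappa>1$. The inputs, the mixing probabilities, and the
nonreference means may all depend on the past (Theorem~\ref{thm:upper}).
\item The leading term is proved optimal in both $N$ and $D$ up to logarithmic
factors, even for persistently exciting inputs and unlimited computation
(Theorem~\ref{thm:lower}).
\item The minimax growth of the error is determined for all $0<\alpha<1$ and
$\kappa\ge1$, which gives a necessary and sufficient condition for learnability
(Theorem~\ref{thm:phase}).
\end{enumerate}
The results are theoretical, and all proofs are in the Appendix.

\section{Related Work}
\subsection{Robust Online Regression}
Least squares admits an analysis for feedback-generated inputs when the noise
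has conditional mean zero~\cite{laiwei}, a property that mean shifts destroy.
Weighted Kalman updates bound the influence of one outlier~\cite{wolf,zhang},
which does not rule out an accumulated bias. Recent work studies offline
regression with contaminated responses~\cite{dgkpx} and identification of linear
systems from corrupted data~\cite{rlds}.

The closest result is due to Chen, Koehler, Moitra, and Yau~\cite{ckmy}. For
adaptive inputs and a contamination probability $p$ bounded below $1/2$, they
obtain cumulative error $\mathcal O(\sigma^2p^2\log(1/p)N)+o(N)$ in polynomial
time. Their outliers are unrestricted, and order $\sigma^2p^2N$ is then
unavoidable. The outliers below have arbitrary means but carry Gaussian noise.
In exchange, the average error vanishes polynomially for every $p<1$.
List-decodable regression~\cite{kkk,ry} also tolerates a majority of outliers.
It is offline, assumes anti-concentrated inputs, and returns several candidates.

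\subsection{Heterogeneous Gaussian Responses}
Jin and Cai~\cite{jincai,caijin} estimate a scalar null mean from high
frequencies of the empirical characteristic function, where the narrowest
component dominates. Their conditions allow a contaminated majority. Kotekal and
Gao~\cite{kg} determine the scalar minimax rate for equal variances, which is
$1/\log N$ at a fixed contamination fraction below $1/2$. These works use
independent observations of one mean. In closed loop, the mean changes with the
input and no input need be repeated. An oscillating statistic is then useful
only after the mean has been located to within a wavelength. The main task here
is to achieve this localization without a majority and without assumptions on
the inputs.

Several known tools are used. The high-frequency principle is that
of~\cite{jincai}, and deconvolution kernels are from~\cite{stefanski}. The
recursion is Gaussian exponential weighting with quadratic surrogate
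losses~\cite{hoeven}, which are allowed to be nonconvex here. The coarse update
applies the normalization of Tyler's estimator~\cite{tyler}, also used in robust
subspace recovery~\cite{hardt}, to a monomial lifting of the kind used for
hybrid systems~\cite{vidal}. The lower bound follows the Fourier two-point
method of deconvolution~\cite{butucea,caijin,kg}.

\section{Problem Statement}
As in~\cite{zhang}, the robot evolves according to
\begin{equation}
\bm x_{k+1}=\bm f_{\mathrm{nom}}(\bm x_k,\bm u_k)+\bm B_d\bm d_k,
\label{eq:dyn}
\end{equation}
and the residual $\bm d_k$ is measured after transition $k$. The observable
information $\bm s_k$ includes the state and the command. Each residual
coordinate is learned separately, so $d_k$ is scalar until
Section~\ref{sec:control}. Let $\mathcal F_k$ contain the history before $d_k$
is drawn, including $\bm s_k$ and the learner's earlier random choices, and
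write $\E_k=\E[\,\cdot\mid\mathcal F_k]$.

\begin{assumption}[\mdseries Representation of the Reference Mean]
\label{ass:features}
The features $\bm\phi_k=\bm\phi(\bm s_k)\in\R^D$ and the reference mean $\mu_k$
are $\mathcal F_k$-measurable. For a fixed unknown $\bm\theta^\star$,
\[
\|\bm\phi_k\|_2\le1,\qquad |\mu_k|\le B,\qquad
\|\bm\theta^\star\|_\infty\le\Theta,\qquad
|\mu_k-\bm\phi_k^\top\bm\theta^\star|\le\epsilon .
\]
\end{assumption}

This covers rescaled random Fourier features, with $\epsilon$ their
representation error.

\begin{assumption}[\mdseries Shifted Contaminated Gaussian Responses]
\label{ass:model}
Conditionally on $\mathcal F_k$,
\begin{equation}
d_k\sim\alpha_k\,\Nor(\mu_k,\sigma^2)
+(1-\alpha_k)\int\Nor(u,\kappa\sigma^2)\,Q_k(du),
\label{eq:model}
\end{equation}
where $\alpha_k\in[\alpha,1]$ and the probability measure $Q_k$ are unknown,
$\mathcal F_k$-measurable, and otherwise arbitrary.
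\end{assumption}

Each coordinate of the model in~\cite{zhang} is the case in which $\alpha_k$ is
constant and $Q_k$ is a point mass at $\mu_k$. Equation~\eqref{eq:model} allows
any family of Gaussian nonreference conditions with variances at least
$\kappa\sigma^2$. Their means need no bound, no symmetry, and no separation from
$\mu_k$. A persistent latent process is allowed if its next state is the
reference with probability at least $\alpha$. The constants $\alpha$, $\kappa$,
$\sigma$, $B$, $\Theta$, and $N$ are given, with $0<\sigma\le B\le\Theta$.

\begin{problem}[\mdseries Closed-Loop Learning of the Reference Mean]
Predict $\hat\mu_k$ before observing $d_k$ so as to minimize
\[
\Err_N:=\E\sum_{k=0}^{N-1}(\hat\mu_k-\mu_k)^2 .
\]
\end{problem}

The error is counted at every transition, including those at which the
reference response does not occur. Posterior weighting does not solve this
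problem, even for one constant feature.

\begin{proposition}[\mdseries Bias of Posterior Weighting]
\label{prop:bias}
Let $D=1$, $\phi_k=1$, $\mu_k=0$, and let the $d_k$ be independent with law
$\alpha\Nor(0,1)+(1-\alpha)\Nor(u,\kappa)$, where $u>0$, $0<\alpha<1$, and
$\kappa>1$. For Algorithm~1 of~\cite{zhang}, run with the true variances and
mixing probability, $\Err_N/N$ does not tend to zero.
\end{proposition}

\section{Method}
The learner keeps two Gaussian beliefs. A \emph{fine} belief makes the
predictions and learns where its epistemic uncertainty is small. A \emph{coarse}
belief locates the reference response elsewhere. Throughout this section
$\kappa>1$. Responses are scaled so that $\sigma=1$, except in the theorem
statements. Define
\begin{gather}
m=\lfloor1/\alpha\rfloor,\qquad
\tau=\tfrac14\Big(\alpha-\frac1{m+1}\Big)>0,\qquad
\Delta=\sqrt{\kappa-1},\qquad
\omega_0=\max\Big\{1,\frac{11}{\alpha\Delta}\Big\},\qquad
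r_0=\frac{\sqrt\alpha}{5\omega_0},\nonumber\\
R=\frac{\tau\Delta}{m^2},\qquad
\ell=\tau\min\Big\{\frac{R}{3m^3},\frac{r_0}{m+1}\Big\},\qquad
\omega_1=\frac{3(m+1)}{\tau\ell}.
\label{eq:constants}
\end{gather}
These constants depend only on $(\alpha,\kappa)$. The horizon enters through
\begin{equation}
L=\log\frac{16\,\Theta\sqrt{DN}}{\ell\sigma},\qquad
\beta=\max\Big\{\mathrm e^{\omega_0^2},\Big(\frac N{DL}\Big)^{1/\kappa}\Big\}.
\label{eq:beta}
\end{equation}

\subsection{Signed Information Updates}
A belief $(\hat{\bm\vartheta},\bm V)$ consists of a mean and an information
matrix $\bm V\succ\bm0$. For a design matrix $\bm H$ of full row rank, let
$\bm A=\bm H\bm V^{-1}\bm H^\top$ be the epistemic covariance and let
$\bar{\bm H}=\bm A^{-1/2}\bm H$. Every update below has the form
\begin{equation}
\bm V^+=\bm V+\bar{\bm H}^\top\bm F\bar{\bm H},\qquad
\hat{\bm\vartheta}^+=\hat{\bm\vartheta}+(\bm V^+)^{-1}\bar{\bm H}^\top\bm g ,
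\label{eq:update}
\end{equation}
with $\bm F\succ-\bm I$ symmetric. Unlike a posterior weight, $\bm F$ may be
negative, so a sample can increase the uncertainty. Any symmetric matrix of
trace zero can be written as
\begin{equation}
\bm G=\begin{bmatrix}\tr\bm F&\bm g^\top\\ \bm g&-\bm F\end{bmatrix},
\label{eq:G}
\end{equation}
and \emph{applying $\bm G$} means performing \eqref{eq:update} with these
blocks. Progress toward a target $\bm\vartheta$ is measured by
\[
\Psi=(\bm\vartheta-\hat{\bm\vartheta})^\top\bm V
(\bm\vartheta-\hat{\bm\vartheta})-\log\det\bm V .
\]

\begin{lemma}[\mdseries Change of the Potential]
\label{lem:potential}
Let $\bm\zeta=\bar{\bm H}(\bm\vartheta-\hat{\bm\vartheta})$. Then
$\bm V^+\succ\bm0$ and
\begin{equation}
\Psi^+-\Psi=\bm\zeta^\top\bm F\bm\zeta-2\bm g^\top\bm\zeta
+\bm g^\top(\bm I+\bm F)^{-1}\bm g-\log\det(\bm I+\bm F).
\label{eq:exact}
\end{equation}
If the Frobenius norm satisfies $\|\bm G\|_{\mathrm F}\le1/2$, then
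\begin{equation}
\Psi^+-\Psi\le-\begin{bmatrix}1\\ \bm\zeta\end{bmatrix}^{\!\top}\bm G
\begin{bmatrix}1\\ \bm\zeta\end{bmatrix}+\|\bm G\|_{\mathrm F}^2 .
\label{eq:descent}
\end{equation}
\end{lemma}

The quadratic form in \eqref{eq:descent} involves only the prediction at the
current input. Each update can thus be designed for a one-dimensional problem,
regardless of how the inputs are generated.

\subsection{Fine Update}
The fine belief $(\hat{\bm\theta},\bm V_f)$ concerns $\bm\theta\in\R^D$, and its
potential is $\Psi_f(\bm\theta)$. With the index $k$ suppressed, its prediction,
epistemic variance, and innovation are
\[
\hat v_f=\bm\phi^\top\hat{\bm\theta},\qquad
r_f^2=\bm\phi^\top\bm V_f^{-1}\bm\phi,\qquad e=d-\hat v_f .
\]
The innovation is examined at a frequency that rises as the uncertainty falls:
\begin{equation}
\omega=\min\Big\{\sqrt{\log\beta},\frac{\sqrt\alpha}{5r_f}\Big\},\qquad
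a=\frac1\omega\int_0^\omega\mathrm e^{t^2/2}\cos(te)\,dt-\frac\alpha2,\qquad
b=\mathrm e^{\omega^2/2}\,\frac{\sin(\omega e)}{\omega}.
\label{eq:scores}
\end{equation}
The exponential factors cancel the reference noise in expectation. A
nonreference response remains attenuated by its excess variance, whatever its
mean. The update is
\begin{equation}
\bm V_f^+=\bm V_f+\frac{\alpha a}{10\beta}\bm\phi\bm\phi^\top,\qquad
\hat{\bm\theta}^+=\hat{\bm\theta}
+\frac{\alpha b}{20\beta}(\bm V_f^+)^{-1}\bm\phi .
\label{eq:fine}
\end{equation}

\begin{lemma}[\mdseries Progress at Small Uncertainty]
\label{lem:fine}
If $0<r_f\le r_0$, then \eqref{eq:fine} preserves $\bm V_f\succ\bm0$, and for
every $\bm\theta$,
\[
\beta\,\E_k[\Psi_f^+(\bm\theta)-\Psi_f(\bm\theta)]
\le-\frac{\alpha^2}{200}(\hat v_f-\mu)^2
+(\bm\phi^\top\bm\theta-\mu)^2+\beta^{1-\kappa}.
\]
\end{lemma}

The prediction need not be accurate for Lemma~\ref{lem:fine} to hold. If the
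belief is confident and far from $\mu$, then $a$ has negative mean and the
uncertainty grows again.

\subsection{Coarse Update}
Let $\bm\vartheta(\bm\theta)\in\R^n$ list the monomials of $\bm\theta$ of degrees
$1$ to $m$, so that $n\le mD^m$. Define $\bm H\in\R^{m\times n}$ by
\[
\bm H\bm\vartheta(\bm\theta)
=[\,\bm\phi^\top\bm\theta,\ (\bm\phi^\top\bm\theta)^2,\ \ldots,\
(\bm\phi^\top\bm\theta)^m\,]^\top .
\]
Its rows have disjoint supports, so it has full row rank when
$\bm\phi\ne\bm0$. The coarse belief $(\hat{\bm\vartheta},\bm V_c)$ concerns
$\bm\vartheta(\bm\theta)$, and its potential is $\Psi_c(\bm\theta)$. Put
$\bm A=\bm H\bm V_c^{-1}\bm H^\top$. With $\bm h^\top$ the first row of $\bm H$,
the coarse prediction is $\hat v_c=\bm h^\top\hat{\bm\vartheta}$ and its
variance is $r_c^2=A_{11}$.

For $x\in\R$, define vectors in $\R^{m+1}$ by
\[
\bm p(x)=\begin{bmatrix}1\\
\bm A^{-1/2}\big([x,\ldots,x^m]^\top-\bm H\hat{\bm\vartheta}\big)\end{bmatrix},
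\qquad
\bm q(x)=\frac{\bm p(x)}{\|\bm p(x)\|_2},\qquad
\bm f(x)=\frac1{\sqrt{(\hat v_c-x)^2+r_c^2}}
\begin{bmatrix}\hat v_c-x\\ \bm A^{1/2}[1,0,\ldots,0]^\top\end{bmatrix}.
\]
Both $\bm q(x)$ and $\bm f(x)$ are unit vectors. The polynomial
$\|\bm p(x)\|_2^2\ge1$ has degree $2m$. Let $z_1,\ldots,z_m$ be its roots in the
upper half-plane, and let $\mathcal B$ be the set of real points within $R$ of
some $\operatorname{Re}z_j$. Define the trace-zero matrix
\begin{equation}
\bm G(x)=\begin{cases}
\bm q(x)\bm q(x)^\top-\bm I/(m+1),&x\notin\mathcal B,\\
\bm I-(m+1)\bm f(x)\bm f(x)^\top,&x\in\mathcal B.
\end{cases}
\label{eq:Gx}
\end{equation}

The first case explains why a minority suffices. In the form
$\bm q(\mu)^\top\bm G(x)\bm q(\mu)$, a noiseless reference response $x=\mu$ earns
$1-1/(m+1)$, and no other response earns less than $-1/(m+1)$. The average is
positive because $\alpha>1/(m+1)$. This reasoning tolerates a small error in $x$
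except near the roots, where $\bm q$ can turn quickly. There the second case
trusts the response, which is safe because nonreference responses are too noisy
to land often in the small set $\mathcal B$.

The reference noise is reduced, in expectation, by the kernel
\begin{equation}
K(t)=\frac1{2\pi}\int_{-\omega_1}^{\omega_1}
\Big(1-\frac{|w|}{\omega_1}\Big)\mathrm e^{w^2/2}\cos(wt)\,dw,\qquad
W(t)=\pi(1+t^2)K(t).
\label{eq:kernel}
\end{equation}
Two integrations by parts give $M:=\sup_t|W(t)|\le C\mathrm e^{\omega_1^2}$ with
$C$ absolute, and $M\ge1$ because $\int K=1$. Set
\[
\eta=\frac{\tau}{M^2(m+1)^2},\qquad \beta_c=\frac{B^2}{\tau\eta}.
\]
The coarse update draws an independent standard Cauchy variable $T$ and applies
\begin{equation}
\eta\,W(T)\,\bm G(d+T).
\label{eq:coarse}
\end{equation}

\begin{lemma}[\mdseries Progress at Large Uncertainty]
\label{lem:coarse}
If $r_c\ge r_0$, then \eqref{eq:coarse} preserves $\bm V_c\succ\bm0$, and for
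every $\bm\theta$ with $|\bm\phi^\top\bm\theta-\mu|\le\ell/2$,
\[
\beta_c\,\E_k[\Psi_c^+(\bm\theta)-\Psi_c(\bm\theta)]\le-B^2 .
\]
\end{lemma}

Each coarse update therefore pays, up to a constant, for the largest possible
prediction error.

\subsection{Online Residual Learning}
Neither lemma applies when $r_c<r_0<r_f$. This case is removed by moving
information between the beliefs. Whenever $r_c<r_f$, set
$\lambda=(r_c^{-2}-r_f^{-2})/(\beta^{-1}+\beta_c^{-1})$ and
\begin{equation}
\bm V_f^+=\bm V_f+\frac\lambda\beta\bm\phi\bm\phi^\top,\qquad
\hat{\bm\theta}^+=\hat{\bm\theta}
+\frac\lambda\beta(\hat v_c-\hat v_f)(\bm V_f^+)^{-1}\bm\phi,\qquad
\bm V_c^+=\bm V_c-\frac\lambda{\beta_c}\bm h\bm h^\top .
\label{eq:balance}
\end{equation}

\begin{lemma}[\mdseries Balancing the Beliefs]
\label{lem:balance}
After \eqref{eq:balance}, both information matrices are positive definite and
$r_f=r_c$. For every $\bm\theta$, the sum
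$\beta\Psi_f(\bm\theta)+\beta_c\Psi_c(\bm\theta)$ does not increase.
\end{lemma}

\begin{algorithm}[t]
\caption{Online Learning of the Reference Mean}\label{alg:main}
\begin{algorithmic}[1]
\STATE Initialize $\hat{\bm\theta}=\bm0$, $\bm V_f=(2\Theta)^{-2}\bm I$,
$\hat{\bm\vartheta}=\bm0$, and $\bm V_c=(2\Theta)^{-2m}\bm I$.
\FOR{$k=0,\ldots,N-1$}
\STATE Receive $\bm\phi_k$. If it is zero, predict $0$ and skip the
remaining steps.
\STATE If $r_c<r_f$, perform \eqref{eq:balance} and recompute
$\hat v_f$, $r_f$, $r_c$, and $\bm A$.
\STATE Predict $\hat\mu_k$ by clipping $\hat v_f$ to $[-B,B]$, and observe $d_k$.
\STATE If $r_f\le r_0$, perform the fine update \eqref{eq:fine}. Otherwise,
perform the coarse update \eqref{eq:coarse}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} collects the steps. For fixed $\alpha$, the matrix
inversion lemma implements one transition with $\mathcal O(D^{2m})$ arithmetic
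operations. It also needs one scalar integral, one $m\times m$ matrix square
root, and the roots of one polynomial of degree $2m$, none of which grows with
$D$. For $\alpha>1/2$ one has $m=1$, and the cost has the order of recursive
least squares.

\begin{theorem}[\mdseries Closed-Loop Learning from a Minority of Responses]
\label{thm:upper}
Let $0<\alpha\le1$ and $\kappa>1$. Under Assumptions~\ref{ass:features}
and~\ref{ass:model} with $\epsilon\le\ell\sigma/4$, Algorithm~\ref{alg:main}
satisfies
\begin{equation}
\Err_N\le\frac{600}{\alpha^2}
\Big[\sigma^2(DL)^{1-1/\kappa}N^{1/\kappa}+\epsilon^2N\Big]
+C_{\alpha,\kappa}\,B^2D^{\lfloor1/\alpha\rfloor}L ,
\label{eq:main}
\end{equation}
where $L$ is the logarithm in \eqref{eq:beta} and $C_{\alpha,\kappa}$ depends
only on $\alpha$ and $\kappa$.
\end{theorem}

With an exact representation, the average error decays as $N^{-(1-1/\kappa)}$ up
to logarithms. The exponent does not depend on how rare the reference is. The
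leading term scales with the noise variance, while the range $B$ multiplies only
a term logarithmic in $N$. The representation error is not amplified by the
dimension.

\subsection{Residual Compensation}\label{sec:control}
Balancing does not use $d_k$. A controller can therefore evaluate the prediction
for any candidate command before choosing one. Consider \eqref{eq:dyn} with one
learner per residual coordinate and a task error
$\bm e_k=\bm C\bm x_k-\bm y_k^{\mathrm{ref}}$. Suppose that each command
satisfies
\begin{equation}
\bm C\big[\bm f_{\mathrm{nom}}(\bm x_k,\bm u_k)+\bm B_d\hat{\bm\mu}_k\big]
-\bm y_{k+1}^{\mathrm{ref}}=\bm\Lambda\bm e_k,\qquad \|\bm\Lambda\|_2<1 .
\label{eq:control}
\end{equation}
The error caused by the realized deviations from the reference alone is defined
by $\bm e_0^\circ=\bm e_0$ and
$\bm e_{k+1}^\circ=\bm\Lambda\bm e_k^\circ+\bm C\bm B_d(\bm d_k-\bm\mu_k)$.

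\begin{corollary}[\mdseries Tracking Error Due to Learning]
\label{cor:control}
If \eqref{eq:control} holds and each coordinate $j$ meets the conditions of
Theorem~\ref{thm:upper}, then
\[
\E\sum_{k=1}^N\|\bm e_k-\bm e_k^\circ\|_2^2
\le\frac{\|\bm C\bm B_d\|_2^2}{(1-\|\bm\Lambda\|_2)^2}\sum_j\Err_N^{(j)},
\]
with each $\Err_N^{(j)}$ bounded by \eqref{eq:main}.
\end{corollary}

No probing signal is required, and the residual may depend on the command.

\section{Limits of Learnability}
Let $\Err_N^\star$ be the infimum over all learners of the worst-case $\Err_N$
under Assumptions~\ref{ass:features} and~\ref{ass:model} with $\epsilon=0$.

\begin{theorem}[\mdseries Minimax Lower Bound]
\label{thm:lower}
For $0<\alpha<1$ and $\kappa\ge1$, there are $c,n_0>0$ depending only on
$(\alpha,\kappa)$ such that, for $N\ge n_0D$,
\[
\Err_N^\star\ge
\frac{c\,\sigma^2D^{1-1/\kappa}N^{1/\kappa}}{[\log(N/D)]^{2-1/\kappa}} .
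\]
The bound holds even if the features cycle through the standard basis and the
responses are independent.
\end{theorem}

The leading term of \eqref{eq:main} is thus optimal up to logarithmic factors.
Arbitrary feedback and the absence of excitation cost nothing in its exponents.
Including the case of equal variances completes the classification.

\begin{theorem}[\mdseries Exact Condition for Learnability]
\label{thm:phase}
Fix $D$, $\sigma$, $B$, $\Theta$, $0<\alpha<1$, and $\kappa\ge1$. As
$N\to\infty$,
\[
\Err_N^\star\ \text{has order}\quad
\begin{cases}
N^{1/\kappa}\ \text{up to logarithmic factors},&\kappa>1,\\
N/\log N,&\kappa=1,\ \alpha>1/2,\\
N,&\kappa=1,\ \alpha\le1/2 .
\end{cases}
\]
In particular, $\Err_N^\star/N\to0$ if and only if $\kappa>1$ or $\alpha>1/2$.
\end{theorem}

\section{Conclusion}
The reference dynamics of a contaminated Gaussian system can be learned in
closed loop even when the other conditions are the majority and choose their
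means adversarially. The variance inflation $\kappa$ sets the optimal cumulative
error at $N^{1/\kappa}$ up to logarithms, and a recursion with signed
information updates attains it without excitation.

Several limitations remain. The reference noise is Gaussian with known
variance, as in the analysis of~\cite{zhang}, and the deconvolution relies on
this. The constant $C_{\alpha,\kappa}$ obtained here is
$\exp(\mathcal O(\omega_1^2))$, so the stated tuning establishes rates and is
too conservative for hardware. The term $D^{\lfloor1/\alpha\rfloor}$ is not
proved necessary for polynomial-time learners when $\alpha\le1/2$.

\appendix
All proofs use $\sigma=1$. The general statements follow by scaling.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:bias}]
The algorithm starts from $\theta_0=0$ and $P_0=1$. Its information form is
\[
\theta_N=\frac{\sum_{k<N}\gamma_kd_k}{1+\sum_{k<N}\gamma_k},\qquad
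\gamma_k=\gamma(d_k-\theta_k,P_k),\qquad P_k\in(0,1],
\]
where $\gamma:\R\times[0,1]\to(0,1)$ is continuous and even in its first
argument. The function $F(\theta,P)=\E[\gamma(d-\theta,P)\,d]$ is continuous and
bounded. The density of $d$ is larger at $x$ than at $-x$ for all $x>0$, so
$F(0,P)>0$. By compactness, $F(\theta,P)\ge c-C\theta^2$ for some $c,C>0$.

Suppose that $N^{-1}\sum_{k<N}\E\theta_k^2\to0$. The martingale differences
$\gamma_kd_k-F(\theta_k,P_k)$ have bounded variance. Hence
$\sum_{k<N}\gamma_kd_k\ge cN/2$ with probability tending to one. On this event
$\theta_N\ge c/4$, so $\liminf_N\E\theta_N^2>0$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:potential}]
The matrix $\bm U=\bm V^{-1/2}\bar{\bm H}^\top$ has orthonormal columns, and
$\bm V^+=\bm V^{1/2}(\bm I+\bm U\bm F\bm U^\top)\bm V^{1/2}$. Therefore
$\bm V^+\succ\bm0$,
\[
\det\bm V^+=\det\bm V\,\det(\bm I+\bm F),\qquad
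\bar{\bm H}(\bm V^+)^{-1}\bar{\bm H}^\top=(\bm I+\bm F)^{-1}.
\]
Expanding the quadratic part of $\Psi^+$ gives \eqref{eq:exact}. If
$\|\bm G\|_{\mathrm F}\le1/2$, the eigenvalues of $\bm F$ lie in $[-1/2,1/2]$,
where $\log(1+x)\ge x-x^2$. The right side of \eqref{eq:exact} is then at most
\[
\bm\zeta^\top\bm F\bm\zeta-2\bm g^\top\bm\zeta-\tr\bm F
+2\|\bm g\|_2^2+\|\bm F\|_{\mathrm F}^2 ,
\]
which implies \eqref{eq:descent}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:fine}]
Write $r=r_f$, $\delta=\mu-\hat v_f$, $\xi=\bm\phi^\top\bm\theta-\mu$, and
$z=\delta+\xi$. Update \eqref{eq:fine} applies
\[
\bm G=\frac\alpha{10\beta}\begin{bmatrix}ar^2&br/2\\ br/2&-ar^2\end{bmatrix},
\qquad\text{with}\quad\zeta=z/r .
\]
Since $r\le r_0\le1/5$, one has $1\le\omega_0\le\omega\le\sqrt{\log\beta}$. Thus
$|a|\le\frac32\sqrt\beta$ and $|b|\le\sqrt\beta$, which gives
$\|\bm G\|_{\mathrm F}^2\le\alpha^2r^2/(100\beta)<1/4$. By
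Lemma~\ref{lem:potential},
\begin{equation}
\beta(\Psi_f^+-\Psi_f)\le-\frac\alpha{10}Y+\frac{\alpha^2}{100}r^2,\qquad
Y:=a(r^2-z^2)+bz .
\label{eq:fineY}
\end{equation}

Under the reference component,
$\mathrm e^{t^2/2}\E\mathrm e^{\mathrm ite}=\mathrm e^{\mathrm it\delta}$. Under
the other component, the same quantity has modulus at most
$\mathrm e^{-\Delta^2t^2/2}$. Put $S=\sin(\omega\delta)/(\omega\delta)$, with
$S=1$ at $\delta=0$. Then
\[
\E_ka=\alpha_kS-\frac\alpha2+\varepsilon_1,\qquad
\E_kb=\alpha_kS\delta+\varepsilon_2,\qquad
|\varepsilon_1|\le\frac{\sqrt{\pi/2}}{\Delta\omega}\le\frac\alpha8,\qquad
|\varepsilon_2|\le\frac{\mathrm e^{-\Delta^2\omega^2/2}}\omega .
\]
The oscillating multiples of $z^2$ cancel, leaving
\begin{equation}
\E_kY=(\E_ka)\,r^2+\Big(\frac\alpha2-\varepsilon_1\Big)z^2
+(\varepsilon_2-\alpha_kS\xi)\,z .
\label{eq:cancel}
\end{equation}

If $\omega|\delta|\le1$, then $S\ge5/6$ and $\E_ka\ge\alpha/5$. Otherwise,
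$S\ge-1/4$ gives $\E_ka\ge-7/8$, while
$r^2\le\alpha/(25\omega^2)\le\alpha\delta^2/25\le2\alpha(z^2+\xi^2)/25$. In both
cases,
\[
(\E_ka)\,r^2\ge\frac\alpha5r^2-\frac\alpha{10}(z^2+\xi^2).
\]
The second term of \eqref{eq:cancel} is at least $3\alpha z^2/8$. The third is
at least $-\alpha z^2/8-(4/\alpha)(\xi^2+\varepsilon_2^2)$.

If $\omega=\sqrt{\log\beta}$, then $\varepsilon_2^2\le\beta^{1-\kappa}$. If
$\omega=\sqrt\alpha/(5r)$, then $\Delta\omega\ge11/\alpha$ gives
\[
\frac4\alpha\varepsilon_2^2
\le\frac{100}{\alpha^2}\mathrm e^{-121/\alpha^2}r^2\le\frac\alpha{10}r^2 .
\]
Consequently,
\[
\E_kY\ge\frac\alpha{10}(r^2+z^2)-\frac5\alpha\big(\xi^2+\beta^{1-\kappa}\big).
\]
Substitution in \eqref{eq:fineY} cancels the terms in $r^2$. The claim follows
from $z^2\ge\delta^2/2-\xi^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:coarse}]
Let $v=\bm\phi^\top\bm\theta$ and
\[
Y(x)=\bm q(v)^\top\bm G(x)\bm q(v)+\frac1{m+1}.
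\]
The first step is to show that
\begin{equation}
Y(x)\ge-m\,\bm 1_{\mathcal B}(x)\ \ \text{for all }x,\qquad
Y(x)\ge1-\tau\ \ \text{if }|x-v|\le\ell .
\label{eq:pointwise}
\end{equation}
The first inequality is immediate from \eqref{eq:Gx}. For the second, let
$|x-v|\le\ell$.

Suppose that $x\in\mathcal B$. By construction,
$\bm f(x)^\top\bm p(v)=(v-x)/\sqrt{(\hat v_c-x)^2+r_c^2}$. Since
$\|\bm p(v)\|_2\ge1$ and $r_c\ge r_0$, it follows that
$Y(x)\ge1-(m+1)\ell^2/r_0^2\ge1-\tau$.

Suppose that $x\notin\mathcal B$. Then $|x-z_j|>R$ for all $j$, so for real $t$
with $|t-x|\le R/m$,
\[
\frac{\|\bm p(t)\|_2}{\|\bm p(x)\|_2}=\prod_{j=1}^m\frac{|t-z_j|}{|x-z_j|}
\le\Big(1+\frac1m\Big)^m\le3 .
\]
Markov's polynomial inequality states that a polynomial $P$ of degree at most
$m$ satisfies $\max|P'|\le(m^2/w)\max|P|$ on an interval of half-length $w$.
Apply it with $w=R/m\ge\ell$ to every unit linear functional of $\bm p$. This
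gives
\begin{equation}
\|\bm p(v)-\bm p(x)\|_2\le\frac{3m^3\ell}R\|\bm p(x)\|_2\le\tau\|\bm p(x)\|_2 .
\label{eq:angle}
\end{equation}
The sine of the angle between $\bm p(x)$ and $\bm p(v)$ is therefore at most
$\tau$. Hence $Y(x)=(\bm q(x)^\top\bm q(v))^2\ge1-\tau^2$, which proves
\eqref{eq:pointwise}.

Next, let $J$ have the Fej\'er density $(1-\cos t)/(\pi t^2)$. Its
characteristic function is $\max\{1-|w|,0\}$, and $\Pr(|J|>t)\le4/(\pi t)$. By
\eqref{eq:kernel}, the convolution of $K$ with the standard normal density is
the density of $J/\omega_1$. Since $K$ is integrable and $\bm G(\cdot)$ is
bounded, Fubini's theorem gives
\[
\E_k\big[W(T)\bm G(d+T)\big]=\E_k\int K(t)\bm G(d+t)\,dt
=\alpha_k\,\E\bm G(X_0)+(1-\alpha_k)\,\E\bm G(X_1).
\]
Here $X_0=\mu+J/\omega_1$ and $X_1=U+\Delta Z+J/\omega_1$, where $U\sim Q_k$,
$Z\sim\Nor(0,1)$, and $J$ are independent.

Because $|v-\mu|\le\ell/2$,
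\[
\Pr(|X_0-v|>\ell)\le\frac8{\pi\omega_1\ell}\le\frac\tau{m+1},
\]
and \eqref{eq:pointwise} yields $\E Y(X_0)\ge1-2\tau$. The density of $X_1$ is
at most $1/(\sqrt{2\pi}\Delta)$, and $\mathcal B$ has length at most $2mR$. Hence
$\E Y(X_1)\ge-m^2R/\Delta=-\tau$. Combining the two components,
\begin{equation}
\bm q(v)^\top\E_k\big[W(T)\bm G(d+T)\big]\bm q(v)
\ge\alpha-2\tau-\frac1{m+1}=2\tau .
\label{eq:gain}
\end{equation}

Finally, $\|\bm G(x)\|_{\mathrm F}\le m+1$, so the matrix \eqref{eq:coarse} has
squared Frobenius norm at most $\eta^2M^2(m+1)^2=\tau\eta<1/4$. For the target
$\bm\vartheta(\bm\theta)$, the vector $[1\ \bm\zeta^\top]^\top$ equals
$\bm p(v)$. Lemma~\ref{lem:potential} and \eqref{eq:gain} give
\[
\E_k[\Psi_c^+-\Psi_c]\le-2\tau\eta\|\bm p(v)\|_2^2+\tau\eta
\le-\tau\eta=-B^2/\beta_c .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:balance}]
Both changes are instances of \eqref{eq:update} with one row. The fine belief
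uses $\bm\phi^\top$, $F_f=\lambda r_f^2/\beta$, and
$g=\lambda r_f(\hat v_c-\hat v_f)/\beta$. The coarse belief uses $\bm h^\top$,
$F_c=-\lambda r_c^2/\beta_c$, and $g=0$. The choice of $\lambda$ gives
\[
\frac{1+F_c}{r_c^2}=\frac{1+F_f}{r_f^2}=:\frac1{\bar r^2}>0 .
\]
Both matrices thus remain positive definite, and both new variances equal
$\bar r^2$. Let $v=\bm\phi^\top\bm\theta$. Use \eqref{eq:exact} together with
$F_f/(1+F_f)\le1$ and $\log(1+x)\ge x/(1+x)$ for $x>-1$. This yields
\[
\beta(\Psi_f^+-\Psi_f)\le\lambda(v-\hat v_c)^2-\lambda\bar r^2,\qquad
\beta_c(\Psi_c^+-\Psi_c)\le-\lambda(v-\hat v_c)^2+\lambda\bar r^2 .
\]
The right sides sum to zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
The potentials are averaged over a small cube, which makes them bounded below.
Let $\rho=\ell/(4\sqrt{DN})$ and $\bm\theta=\bm\theta^\star+\rho\bm U$, with
$\bm U$ uniform on $[-1,1]^D$. Denote the averages over $\bm U$ by $\bar\Psi_f$
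and $\bar\Psi_c$. Every point of the cube satisfies
\begin{equation}
|\bm\phi_k^\top\bm\theta-\mu_k|\le\bar\xi:=\epsilon+\rho\sqrt D\le\ell/2 .
\label{eq:cube}
\end{equation}

Let $\bm\Sigma$ be the covariance of $\bm\vartheta(\bm\theta)$. The monic
Legendre polynomials $\pi_j$ satisfy
$\E\pi_j(U_1)^2=\prod_{i=1}^ji^2/(4i^2-1)\ge4^{-j}$. For a multi-index $\nu$, the
monomial $\bm\theta^\nu$ equals $\rho^{|\nu|}\prod_i\pi_{\nu_i}(U_i)$ plus a
combination of such products of lower degree. The products are orthogonal and
the change of basis is triangular, so $\det\bm\Sigma\ge(\rho/2)^{2mn}$. For any
state of the coarse belief,
\[
\bar\Psi_c\ge\tr(\bm V_c\bm\Sigma)-\log\det\bm V_c
\ge n+\log\det\bm\Sigma\ge n-2mn\log(2/\rho).
\]
Each monomial is at most $(2\Theta)^m$ in absolute value on the cube, so
initially $\bar\Psi_c\le n+2mn\log(2\Theta)$. Since $L=\log(4\Theta/\rho)$, the
average $\bar\Psi_c$ never falls more than $2mnL$ below its initial value. The
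same argument with degree one gives $2DL$ for $\bar\Psi_f$.

Let $\Phi_k=\beta\bar\Psi_f+\beta_c\bar\Psi_c$ at the start of transition $k$.
Balancing does not increase it and leaves $r_f\le r_c$. If then $r_f\le r_0$,
Lemma~\ref{lem:fine} applies, and clipping can only reduce the error. Otherwise
$r_c>r_0$, Lemma~\ref{lem:coarse} applies by \eqref{eq:cube}, and
$(\hat\mu_k-\mu_k)^2\le4B^2$. In both cases,
\[
\E_k\Phi_{k+1}+\frac{\alpha^2}{200}(\hat\mu_k-\mu_k)^2
\le\Phi_k+\bar\xi^2+\beta^{1-\kappa}.
\]
This also holds when $\bm\phi_k=\bm0$, since then $|\mu_k|\le\epsilon$. As
$\Phi_k$ is bounded below, it is integrable by induction. Summing gives
\[
\frac{\alpha^2}{200}\Err_N
\le2\beta DL+2\beta_cmnL+N\beta^{1-\kappa}+N\bar\xi^2 .
\]
By \eqref{eq:beta},
\[
2\beta DL+N\beta^{1-\kappa}
\le3(DL)^{1-1/\kappa}N^{1/\kappa}+2\mathrm e^{\omega_0^2}DL .
\]
Also $N\bar\xi^2\le2\epsilon^2N+1$, $n\le mD^m$, $B\ge1$, and $\beta_c/B^2$
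depends only on $(\alpha,\kappa)$. These bounds imply \eqref{eq:main}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:control}]
By \eqref{eq:dyn} and \eqref{eq:control},
\[
\bm e_k-\bm e_k^\circ
=\sum_{i<k}\bm\Lambda^{k-1-i}\bm C\bm B_d(\bm\mu_i-\hat{\bm\mu}_i).
\]
Apply Young's convolution inequality and take expectations.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Constants in this proof depend only on $(\alpha,\kappa)$, and a hat denotes the
Fourier transform. Put $p=1-\alpha$, $\Delta^2=\kappa-1\ge0$,
$n=\lfloor N/D\rfloor$, and
\[
\Omega^2=\frac{\log(n\log n)}\kappa,\qquad
h=\frac{c_1}\Omega\,\mathrm e^{-\Delta^2\Omega^2/2},
\]
where $c_1\le1$ is small and $n$ is large enough that $\Omega\ge1$. The plan is
to construct nearly indistinguishable response laws with reference means $0$
and $h$.

Let $\chi$ be even, equal to one on $[0,\Omega]$, zero beyond $\Omega+b$, and
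linear in between. Take $b=1/\Omega$ if $\kappa>1$ and $b=\Omega$ if $\kappa=1$.
Define a real function $g$ by
\[
\hat g(w)=\alpha(\mathrm e^{\mathrm iwh}-1)\,\mathrm e^{\Delta^2w^2/2}\chi(w).
\]
The Cauchy--Schwarz inequality with weight $t^2+x^2$, optimized over $t$, and
Plancherel's identity give $\|g\|_1^2\le C\|\hat g\|_2\|\hat g'\|_2$. For
$\kappa>1$,
\[
|\hat g(w)|\le Ch\Omega\,\mathrm e^{\Delta^2w^2/2},\qquad
|\hat g'(w)|\le Ch\Omega^2\mathrm e^{\Delta^2w^2/2},\qquad
\int_0^{\Omega+b}\mathrm e^{\Delta^2w^2}dw
\le\frac{C\mathrm e^{\Delta^2\Omega^2}}\Omega .
\]
For $\kappa=1$, one has $|\hat g|\le Ch\Omega$ and $|\hat g'|\le Ch$ on an
interval of length $4\Omega$. In both cases,
$\|g\|_1\le Ch\Omega\,\mathrm e^{\Delta^2\Omega^2/2}=Cc_1$. Choose $c_1$ so that
$\|g\|_1\le p$.

Let $g_\pm$ be the positive and negative parts of $g$, which have equal mass
because $\hat g(0)=0$. With $\psi$ the standard Cauchy density, define the
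probability densities
\[
Q^{(0)}=\frac{g_+}p+\Big(1-\frac{\|g\|_1}{2p}\Big)\psi,\qquad
Q^{(1)}=\frac{g_-}p+\Big(1-\frac{\|g\|_1}{2p}\Big)\psi .
\]
For $i\in\{0,1\}$, let $f_i$ be the density of
$\alpha\Nor(ih,1)+p\,Q^{(i)}*\Nor(0,\kappa)$. Then $f_0(x)\ge c/(1+x^2)$, and
\[
\hat f_1(w)-\hat f_0(w)
=\alpha(\mathrm e^{\mathrm iwh}-1)\,\mathrm e^{-w^2/2}(1-\chi(w)).
\]
This function vanishes for $|w|\le\Omega$. Elsewhere, it and its derivative are
bounded by $Chw^2\mathrm e^{-w^2/2}$. By Plancherel's identity,
\[
\int\frac{(f_1-f_0)^2}{f_0}\le C\int(1+x^2)(f_1-f_0)^2dx
\le Ch^2\Omega^3\mathrm e^{-\Omega^2}
\le C\Omega\,\mathrm e^{-\kappa\Omega^2}=o(1/n).
\]
The chi-square divergence between the $n$-fold products therefore tends to zero.
For large $n$, their total variation distance is at most $1/2$.

Draw $\bm\theta^\star$ uniformly from $\{0,h\}^D$ and cycle through the standard
basis. At feature $j$, draw the response from $f_0$ if $\theta_j^\star=0$ and
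from $f_1$ otherwise. Both assumptions hold. At each of the first $nD$
transitions, the learner has at most $n$ responses that depend on the current
coordinate, and its other data are independent of that coordinate. Rounding its
prediction gives a test that fails with probability at least $1/4$. The expected
squared error is thus at least $h^2/16$. Hence $\Err_N^\star\ge nDh^2/16$, and
$h^2\ge c\,n^{-(1-1/\kappa)}(\log n)^{-(2-1/\kappa)}$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:phase}]
The case $\kappa>1$ follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

Let $\kappa=1$ and $\alpha\le1/2$. At a constant input, the law
$\frac12\Nor(B,1)+\frac12\Nor(-B,1)$ satisfies \eqref{eq:model} both for $\mu=B$
and for $\mu=-B$. Thus $\Err_N^\star\ge B^2N$, and predicting zero attains this
value.

Let $\kappa=1$ and $\alpha>1/2$. Theorem~\ref{thm:lower} gives the lower bound.
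For the upper bound, use only the coarse belief, with $m=1$ and the same $\tau$.
Replace the other constants by
\[
\omega_1=\tfrac12\sqrt{\log N},\qquad r_0=\frac6{\tau^2\omega_1},\qquad
\ell=\tau r_0 ,
\]
so that $\omega_1=3(m+1)/(\tau\ell)$ still holds. Define $M$, $\eta$, $\beta_c$,
and $L$ from these values, and take $N$ large enough that $r_0\le1$. Predict
$\hat v_c$ clipped to $[-B,B]$. Let $v=\bm\phi^\top\bm\theta$ for $\bm\theta$ in
the cube used for Theorem~\ref{thm:upper}, so that $|v-\mu|\le\ell/4$.

If $r_c>r_0$, apply \eqref{eq:coarse} with $\mathcal B=\emptyset$. Now
$\bm p(x)=[1,\ (x-\hat v_c)/r_c]^\top$, so
$\|\bm p(v)-\bm p(x)\|_2\le\tau\|\bm p(x)\|_2$ whenever $|x-v|\le\ell$, as in
\eqref{eq:angle}. Moreover $Y\ge0$ everywhere, so no density bound for $X_1$ is
needed. The rest of the proof of Lemma~\ref{lem:coarse} is unchanged, and its
conclusion holds.

If $r_c\le r_0$, apply $\bm G=\beta_c^{-1}\operatorname{diag}(-r_c^2,r_c^2)$.
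Since $\beta_c\ge4$, Lemma~\ref{lem:potential} gives
\[
\beta_c(\Psi_c^+-\Psi_c)\le-(v-\hat v_c)^2+2r_0^2
\le-\tfrac12(\mu-\hat v_c)^2+3r_0^2 .
\]
In both cases,
$\beta_c\E_k[\bar\Psi_c^+-\bar\Psi_c]\le-\frac14(\hat\mu_k-\mu_k)^2+3r_0^2$.
Summing as before yields $\Err_N\le8\beta_cDL+12r_0^2N$. Finally,
$\beta_c=\mathcal O(M^2)=\mathcal O(\sqrt N)$, $L=\mathcal O(\log N)$, and
$r_0^2=\mathcal O(1/\log N)$. Hence $\Err_N=\mathcal O(N/\log N)$.
\end{IEEEproof}

\end{document}
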